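\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{A Sharp Depth Hierarchy for the Amortisation Gap of\\ Norm-Bounded, Near-Linear-Width Encoders\\ on Gaussian Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse autoencoders (SAEs) replace iterative sparse inference with a single layer, and provably incur an amortisation gap. Deeper encoders do better in experiments. We determine how much each additional layer can achieve. Our setting is a Gaussian dictionary of $N$ features in $M$ dimensions, with $2M\le N\le M^{1+o(1)}$, and codes with $K=M^\alpha$ active features taking values in $[0,1]$. The encoder has a fixed number $L$ of layers, standard coordinatewise activations, width $M^{1+o(1)}$ and spectral norms $M^{o(1)}$. Its weights are otherwise arbitrary. We prove that the best achievable worst-case error on a feature is $\min\{1,\sqrt K\,(K/M)^{L/2}\}$, up to a factor $M^{o(1)}$. In this class, depth $L$ therefore decodes $M^{L/(L+1)+o(1)}$ active features: the exponent is $1/2$ for an SAE, $2/3$ with one hidden layer and $3/4$ with two. Above this exponent, every feature can be switched from absent to fully active, by a suitable change of the sparse code, with a vanishing change in its estimate. Unrolled thresholding attains the optimal exponent at every depth, and no fixed depth in this class reaches the compressed sensing threshold.
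\end{abstract}

\section{Introduction}

Much of current interpretability research assumes that a network activation is a sparse linear combination of feature directions \citep{elhage,bricken}. Reading the features off an activation is then a problem of sparse inference. Compressed sensing solves it by running an optimisation for each input. A sparse autoencoder (SAE) instead \emph{amortises} the optimisation into one linear map and one nonlinearity.

\citet{oneill} proved that such an encoder cannot recover all sparse codes, even when they are uniquely determined. They found experimentally that a multilayer perceptron (MLP) narrows this amortisation gap, and they compared encoders by the compute they consume. Their theorem concerns one layer and exact recovery. It leaves open the question behind their experiments: \emph{how much superposition can an encoder of a given depth undo?}

The two extremes are understood. With $K$ active features, a linear readout needs about $K^2$ dimensions \citep{garg}, whereas unrestricted inference needs about $K$ \citep{candes,donoho}, in both cases up to logarithms. Between them, $L$ steps of iterative thresholding succeed with about $K^{1+1/L}$ dimensions. A trained encoder, however, need not resemble an iterative algorithm. Its weights can store the result of any computation on the dictionary, and one might hope that a well-trained MLP does the work of many iterations.

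In this paper we show that, for a Gaussian dictionary, an encoder of near-linear width and subpolynomial spectral norms cannot save even one iteration in the worst case. For every fixed $L$, such an encoder needs $K^{1+1/L-o(1)}$ dimensions to estimate even a single prescribed feature to small constant error on all sparse codes. When the number of features is near-linear in the dimension, this matches iterative thresholding, and we obtain the exponent of the gap at every polynomial sparsity level. Our contribution is the lower bound. To our knowledge, it is the first to identify this exponent at general depth for encoders whose weights are not tied to an algorithm.

\section{Background and Related Work}

\subsection{Superposition and Compressed Sensing}

We observe $x=Ds$, where the dictionary $D\in\R^{M\times N}$ has columns $d_1,\dots,d_N$ and the code $s$ has at most $K$ non-zero entries. We call $D$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1/M)$ variables. Such a dictionary has the restricted isometry property with high probability once $M\ge CK\log(eN/K)$ \citep{baraniuk}, and $\ell_1$ minimisation then recovers every code \citep{candes}. Iterative thresholding converges geometrically \citep{blumensath}, with a contraction factor of order $\sqrt{K\log(eN/K)/M}$ per step. \citet{oymak} study this trade-off between iterations and measurements for projected gradient methods.

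\subsection{Sparse Autoencoders and Linear Readouts}

The impossibility theorem of \citet{oneill} rests on the fact that the pre-activations of an SAE have rank at most $M$. \citet{garg} give a quantitative result for linear probes: at constant accuracy, $O(K^2\log N)$ dimensions suffice, and $\Omega(K^2\log(N/K)/\log K)$ are necessary when $N$ is at least of order $K^3$. \citet{pacela} observe the amortisation gap across a range of undersampling ratios, and identify dictionary learning as a further bottleneck. \citet{nelson} use a multistep encoder to make SAE features identifiable.

\subsection{Deeper Encoders}

\citet{gregor} introduced learned encoders that unroll iterative thresholding. These converge linearly \citep{chen}, and corresponding lower bounds hold within the unrolled architecture \citep{liu}. For general networks, \citet{bamberger} show that one hidden ReLU layer cannot recover sparse vectors of unbounded size with small relative error, while two hidden layers of unrestricted size can. Appendix~\ref{app:prior} compares our theorem with these results and with other depth lower bounds.

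\section{Methods}

We first define the encoders and the error measure. We then state the main results and explain where the exponent comes from.

\subsection{Sparse Encoding Schemes}

An \emph{encoder of depth $L$} is a map $f:\R^M\to\R^N$ of the form
\[
h_0=x,\qquad h_\ell=\phi_\ell(W_\ell h_{\ell-1}+b_\ell)\quad(1\le \ell\le L),\qquad f(x)=h_L .
\]
Each $\phi_\ell$ acts coordinatewise, and different units may use different functions. Layers $1,\dots,L-1$ are \emph{hidden}. An SAE has $L=1$, and an MLP encoder with one hidden layer has $L=2$. The encoder has \emph{budget $B$} if
\begin{enumerate}
\item every hidden layer has at most $BM$ units;
\item every $W_\ell$ has spectral norm at most $B$;
\item every activation is $B$-Lipschitz, and the derivative of every hidden activation has total variation at most $B$.
\end{enumerate}
Biases are unrestricted, and all parameters may depend on $D$ and $K$ in any way. The third condition holds with a constant $B$ for ReLU, GELU, SiLU, $\tanh$, soft thresholding and the identity. Since identity units are allowed, skip connections cost only a factor depending on $L$ in the budget. For scale, the language model experiment of \citet{oneill} uses $N=22M$ and hidden width $11M$.

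\subsection{Measuring the Gap}

Let $\Sigma_K=\{s\in[0,1]^N:\|s\|_0\le K\}$. In the solvable regime the optimal code is the true code, so we define the amortisation gap at depth $L$ as
\[
\Gap_L(D,K,B)=\inf_f\ \sup_{s\in\Sigma_K}\|f(Ds)-s\|_\infty ,
\]
where $f$ ranges over encoders of depth $L$ and budget $B$. The constant output $1/2$ has error $1/2$, so a gap of $1/2$ means that the encoder is of no use in the worst case.

Our lower bound needs one deterministic property of the dictionary. Suppose $N\ge 2M$, and let $D_0$ consist of the first $2M$ columns of $D$. We call $D$ \emph{$C_0$-spread} if $\|d_i\|_2\le C_0$ for all $i$ and
\begin{equation}\label{eq:spread}
\|D_0^\top z\|_2\le C_0\|z\|_2,\qquad \|D_0^\top z\|_1\ge \frac{\sqrt M}{C_0}\|z\|_2\qquad\text{for all }z\in\R^M .
\end{equation}
This says that every linear measurement responds to many features. Gaussian dictionaries are spread with high probability (Appendix~\ref{app:upper}).

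\subsection{Theory: The Amortisation Gap at Every Depth}

\begin{theorem}[Depth law]\label{thm:main}
Fix $L\ge1$ and $\alpha\in(0,1)$. Let $M\to\infty$ with $K=\lceil M^\alpha\rceil$, $N\ge 2M$ and $14N/M\le B\le M^{o(1)}$, and let $D$ be Gaussian. For every $\eta>0$, with probability tending to one,
\[
M^{-\eta}\ \le\ \frac{\Gap_L(D,K,B)}{\min\{1,\ \sqrt K\,(K/M)^{L/2}\}}\ \le\ M^{\eta}.
\]
Moreover, $\Gap_L(D,K,B)$ converges in probability to $0$ if $\alpha<L/(L+1)$, and to $1/2$ if $\alpha>L/(L+1)$.
\end{theorem}

The lower bound follows from a stronger statement. It applies to each feature separately, and it allows a small polynomial budget.

\begin{theorem}[Collisions]\label{thm:lower}
For all $L\ge1$, $\alpha,\eta\in(0,1)$ and $C_0\ge1$ there are $\beta>0$ and $M_0$ with the following property. Let $M\ge M_0$, $N\ge2M$ and $M^\alpha\le K\le M$, let $D$ be $C_0$-spread, and put
\[
\varepsilon=\min\bigl\{1,\ M^{-\eta}\sqrt K\,(K/M)^{L/2}\bigr\}.
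\]
For every encoder $f$ of depth $L$ and budget $M^\beta$, and every feature $i$, there are $s,s'\in\Sigma_K$ with
\[
s_i=\varepsilon,\qquad s'_i=0,\qquad |f_i(Ds)-f_i(Ds')|\le M^{-\beta}\varepsilon .
\]
\end{theorem}

Appendix~\ref{app:proof} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:upper} gives the matching encoder, which is standard, and deduces Theorem~\ref{thm:main}.

The following picture explains the exponent. Put $\sigma=\sqrt{K/M}$. A block of about $K$ random features of amplitude $a$ adds interference of size $\sigma a$ to every normalised linear measurement. A block of amplitude one thus hides features of amplitude below $\sigma$ from the first layer. A block of amplitude $\sigma$ then survives the first layer, and hides features below $\sigma^2$ from the second. When all these scales are present, the $L-1$ hidden layers respond almost linearly to features of amplitude below $\sigma^{L-1}$. Finally, $K$ such faint features can be drawn so that their expected sum is about $(K\sigma^{L-1}/\sqrt M)\,d_i=\sqrt K\sigma^L d_i$. An almost linear encoder mistakes them for feature $i$.

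The difficulty is that the imitated signal is only a $\sigma$ fraction of the norm of the faint block. The linearisation error must be smaller still, for arbitrary weights, and losing any power of $\sigma$ would change the exponent. We achieve this by tracking a regularised curvature for each unit. At layer $\ell$, one class of units has expected curvature about $\sigma^{-\ell}$ at most, unit by unit. The remaining units are controlled only in total, but their total is smaller by a factor $\sigma$. The two bounds are proved together by induction over the scales.

\section{Compute Optimal Depth}

Table~\ref{tab} lists the exponents in Theorem~\ref{thm:main}. If $\alpha/(1-\alpha)$ is not an integer, the least depth with a vanishing gap is $\lceil\alpha/(1-\alpha)\rceil$.

\begin{table}[h]
\centering
\caption{Thresholds for a vanishing worst-case gap in the setting of Theorem~\ref{thm:main}, up to subpolynomial factors.}\label{tab}
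\begin{tabular}{lccc}
\toprule
Encoder & Depth & Active features & Dimensions needed\\
\midrule
SAE & $1$ & $M^{1/2}$ & $K^{2}$\\
MLP, one hidden layer & $2$ & $M^{2/3}$ & $K^{3/2}$\\
MLP, two hidden layers & $3$ & $M^{3/4}$ & $K^{4/3}$\\
MLP, $L-1$ hidden layers & $L$ & $M^{L/(L+1)}$ & $K^{1+1/L}$\\
Sparse coding & unrestricted & $M$ & $K$\\
\bottomrule
\end{tabular}
\end{table}

One extra layer can achieve what a polynomial increase in width and weights, with a small exponent, cannot.

\begin{corollary}\label{cor}
Fix $L\ge1$, and let $D$ be Gaussian with $2M\le N=O(M)$. Each of the following holds for some $\beta>0$, with probability tending to one.
\begin{enumerate}
\item Let $K=\lceil M^\alpha\rceil$ with $\frac{L}{L+1}<\alpha<\frac{L+1}{L+2}$. An encoder of depth $L+1$ and constant budget has worst-case error $o(1)$ and uses $O(M^2)$ operations. Every encoder of depth $L$ and budget $M^\beta$ has worst-case error at least $\frac12-o(1)$ on every feature.
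\item Let $K=\lceil cM\rceil$ for a sufficiently small constant $c>0$. Then $\ell_1$ minimisation recovers all of $\Sigma_K$ exactly. Every encoder of depth $L$ and budget $M^\beta$ has worst-case error at least $\frac12-o(1)$ on every feature.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\sqrt K(K/M)^{L/2}$ is at least a positive power of $M$, so Theorem~\ref{thm:lower} with a small $\eta$ gives $\varepsilon=1$. The positive statements follow from Appendix~\ref{app:upper} and from \citet{candes}, respectively.
\end{proof}

\section{Discussion}

The SAE limitation found by \citet{oneill} is the first level of an infinite hierarchy. For the dictionaries and encoders of Theorem~\ref{thm:main}, each layer multiplies the worst-case gap by $\sqrt{K/M}$, up to subpolynomial factors, once the gap is below its trivial value. Training can improve constants and logarithms, but it cannot improve this exponent.

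Theorem~\ref{thm:lower} also describes how an encoder fails. It confuses one strong feature with many faint ones, although sparse coding tells the two inputs apart. This affects every feature, even when the dictionary is known exactly. Since the theorem concerns a single output, it applies equally to a nonlinear probe of the same budget trained for one concept.

\paragraph{Limitations}
Our bounds concern the worst case, and the hard codes have a polynomially large range of amplitudes. Random or binary codes may be easier. The results are asymptotic at fixed depth, and we have not optimised $\beta$. The lower bound holds for all $N\ge2M$, but the matching encoder fits in a subpolynomial budget only when $N=M^{1+o(1)}$. We make no claim about dictionaries that are not spread, such as specially designed sparse ones.

Some restriction on the encoder is necessary, because a single hidden layer of unrestricted size approximates any continuous decoder on the compact set $D\Sigma_K$ \citep{leshno}. We do not know whether the same exponents hold for all polynomial budgets. Attention, multiplicative gates and discontinuous activations are outside our class. For a discontinuous output such as JumpReLU, the theorem applies to the pre-activation and so bounds the margin of the decision.

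\appendix

\section{Amortisation Gap Proof}\label{app:proof}

This appendix proves Theorem~\ref{thm:lower}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Approach:} Bound the nonlinear response of each unit by its curvature (Section~\ref{sec:unit}). Show that a random sparse code with many scales makes the curvatures small (Section~\ref{sec:mask}). Then imitate feature $i$ by faint features to which the encoder responds linearly (Section~\ref{sec:collision}).
\end{minipage}}

\subsection{Conventions}

Divide each hidden activation by $B$ and multiply the next weight matrix by $B$. This turns budget $B$ into budget $B^2$. After halving $\beta$ at the end, we may therefore assume that hidden activations are $1$-Lipschitz and that their derivatives have total variation at most $1$. Set
\[
B=M^\beta,\qquad n=2M,\qquad T=\Bigl\lceil\frac{L+2}{\beta}\Bigr\rceil,\qquad \rho=\frac{K}{8(T+2)n},\qquad \sigma=\sqrt\rho .
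\]
We choose $\beta\le\alpha/4$ at the end. Throughout, $M$ is sufficiently large in terms of all the fixed parameters, so that $2\le B\le\sqrt{\rho n}$. We write $X\lesssim Y$ if $X\le B^{C}Y$, where \emph{$C$ depends only on $L$}. Any constant, and any fixed power of $\log M$, is at most $B$ for large $M$, even if it depends on $\beta$.

Put $\omega=1/(8C_0^4)$. We use two consequences of \eqref{eq:spread}.
\begin{itemize}
\item[(S1)] Every $v$ in the row space of $D_0$ has at least $\omega n$ coordinates with $|v_j|\ge\omega\|v\|_2/\sqrt n$.
\item[(S2)] For every $i$ there is $v\in\R^n$ with $D_0v=d_i$ and $\|v\|_\infty\le C_0^2/\sqrt M$.
\end{itemize}
For (S1), note that $\|v\|_1\ge2\sqrt{\omega n}\|v\|_2$. Coordinates smaller than $\sqrt{\omega/n}\,\|v\|_2$ contribute at most $\sqrt{\omega n}\|v\|_2$ to this norm. By Cauchy--Schwarz there are at least $\omega n$ others. For (S2), the convex set $D_0[-1,1]^n$ has support function $\|D_0^\top z\|_1$, so it contains the ball of radius $\sqrt M/C_0$.

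We regard the encoder as a function of $y\in\R^n$ through $x=D_0y$. Let $\cH_\ell$ be the set of units in layer $\ell$, and let $p^\ell(y)$ be their vector of pre-activations. Let $G^\ell(y)$ be the diagonal matrix of left derivatives of their activations. Define
\[
J^1=W_1D_0,\qquad J^{\ell+1}(y)=W_{\ell+1}G^\ell(y)J^\ell(y).
\]
For a unit $k\in\cH_\ell$, write $p_k$ for its pre-activation, $J_k$ for its row of $J^\ell$, and $\gamma_k=\|J_k\|_2$. Each $J_k$ lies in the row space of $D_0$, and $\gamma_k\lesssim1$.

\subsection{Curvature and the Response to a Sparse Perturbation}\label{sec:unit}

For a hidden unit $k$, let the signed measure $\mu_k$ be the second derivative of its activation $\phi_k$. Then $\nu_k=|\mu_k|$ has total mass at most $1$. The \emph{curvature of $k$ at resolution $w>0$} is
\[
c_k(y;w)=\int\frac{\gamma_k(y)^2}{|p_k(y)-\theta|+w\gamma_k(y)}\,d\nu_k(\theta),
\]
with $c_k=0$ if $\gamma_k=0$. It is non-increasing in $w$, and
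\begin{equation}\label{eq:trivial}
c_k(y;w)\le\gamma_k(y)/w .
\end{equation}
The Taylor remainder of the unit at $y$ is
\[
r_k(z)=\phi_k(p_k+z)-\phi_k(p_k)-\phi_k'(p_k)z=\int\kappa_\theta(z)\,d\mu_k(\theta).
\]
Here $\kappa_\theta(z)=(\pm z-|p_k-\theta|)_+$, with the plus sign when $\theta\ge p_k$. We also need the contribution of distant values of $\theta$, and a majorant for it:
\[
r_k^\circ(z)=\int_{|p_k-\theta|>w\gamma_k}\kappa_\theta(z)\,d\mu_k(\theta),\qquad
\bar r_k(z)=\int_{|p_k-\theta|>w\gamma_k}(|z|-|p_k-\theta|)_+\,d\nu_k(\theta).
\]
Thus $|r_k^\circ(z')|\le\bar r_k(z)$ whenever $|z'|\le|z|$.

For $0<w\le a$, an \emph{$(a,w)$-perturbation} is a random vector $\xi\in\R^n$ with independent centred coordinates such that $|\xi_j|\le a$ and $\E\xi_j^2\le w^2$.

\begin{lemma}[One unit]\label{lem:unit}
Fix $y$ and a hidden unit $k$, and write $\gamma=\gamma_k(y)$ and $c=c_k(y;w)$. Let $\xi$ be an $(a,w)$-perturbation, $X_j=J_{kj}\xi_j$ and $\Delta=\sum_jX_j$. Then
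\begin{enumerate}
\item[(a)] $\E|r_k(\Delta)|\le2w^2c$;
\item[(b)] $\E\, r_k(\Delta)^2\le3w^2a\gamma c$;
\item[(c)] $\E\bigl(r_k(\Delta)-\sum_jr_k^\circ(X_j)\bigr)^2\le100\,w^3\gamma c$;
\item[(d)] $\sum_j\bar r_k(aJ_{kj})\le a^2c$ and $\sum_j\E\,\bar r_k(X_j)\le w^2c$.
\end{enumerate}
\end{lemma}

Comparing (b) with (c) shows that removing the additive part of the response gains a factor $w/a$.

\begin{proof}
Assume $\gamma>0$, since otherwise everything vanishes. Put $\lambda=w\gamma$. Then $\E\Delta^2\le\lambda^2$ and $\E\Delta^4\le3\lambda^4+a^2\gamma^2\lambda^2\le4a^2\gamma^2\lambda^2$, so $\E|\Delta|^3\le2a\gamma\lambda^2$. Fix $\theta$, and write $\kappa=\kappa_\theta$ and $\tau=|p_k-\theta|$. We have
\[
0\le\kappa(z)\le|z|,\qquad \tau\kappa(z)\le z^2/4,\qquad \tau\kappa(z)^2\le|z|^3 .
\]
It follows that $(\tau+\lambda)\E\kappa(\Delta)\le2\lambda^2$ and $(\tau+\lambda)\E\kappa(\Delta)^2\le3a\gamma\lambda^2$. Integrating against $\nu_k$ gives (a). It also gives (b), by Cauchy--Schwarz and $\nu_k(\R)\le1$. For $\tau>\lambda$ we have $(|z|-\tau)_+\le z^2/(\tau+\lambda)$. Hence $\bar r_k(z)\le z^2c/\gamma^2$, which gives (d).

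For (c), by Cauchy--Schwarz it suffices to show that the integrand at each $\theta$ has second moment at most $100\lambda^3/(\tau+\lambda)$. If $\tau\le\lambda$, the integrand is $\kappa(\Delta)$, and $\E\kappa(\Delta)^2\le\lambda^2$ is enough.

Suppose that $\tau>\lambda$, and let $\Delta_j=X_1+\dots+X_j$. The integrand is
\[
\kappa(\Delta)-\sum_j\kappa(X_j)=\sum_jg(\Delta_{j-1},X_j),\qquad g(u,z)=\kappa(u+z)-\kappa(u)-\kappa(z).
\]
The function $g$ vanishes when $|u|+|z|\le\tau$, and always $|g|\le2\min(|u|,|z|)$. So $|g(u,z)|\le4|u||z|/\tau$. In the filtration generated by $X_1,X_2,\dots$, the martingale part of the sum therefore has second moment at most $16\lambda^4/\tau^2$.

The predictable part is $V_n-\sum_j\E\kappa(X_j)$, where $V$ is the increasing predictable compensator of the submartingale $\kappa(\Delta_j)$. Both $\sum_j\E\kappa(X_j)$ and $\E V_n=\E\kappa(\Delta)$ are at most $\lambda^2/(4\tau)$. Given $X_1,\dots,X_{j-1}$, the expectation of $V_n-V_{j-1}$ equals that of $\kappa(\Delta)-\kappa(\Delta_{j-1})$, which is at most $\lambda$. Therefore
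\[
\E V_n^2\le2\,\E\sum_j(V_j-V_{j-1})(V_n-V_{j-1})\le2\lambda\,\E V_n\le\frac{\lambda^3}{2\tau}.
\]
The second moment of the integrand is thus at most $3(16+\frac12+\frac1{16})\lambda^3/\tau\le100\lambda^3/(\tau+\lambda)$.
\end{proof}

We next propagate these errors through the layers. Define
\[
U^\ell=p^\ell(y+\xi)-p^\ell(y)-J^\ell(y)\xi,\qquad R^\ell=\bigl(r_k(J_k\xi)\bigr)_{k\in\cH_\ell},\qquad S_\ell=\sum_{k\in\cH_\ell}\gamma_k(y)c_k(y;w).
\]

\begin{lemma}[Propagation]\label{lem:prop}
We have $U^1=0$, and for $2\le\ell\le L$,
\begin{equation}\label{eq:values}
\|U^\ell\|_2\lesssim\sum_{\ell'\le\ell-1}\|R^{\ell'}\|_2,\qquad
\|U^\ell-W_\ell R^{\ell-1}\|_2\lesssim\sum_{\ell'\le\ell-2}\|R^{\ell'}\|_2 .
\end{equation}
If $\xi$ is an $(a,w)$-perturbation, then also
\begin{equation}\label{eq:grads}
\E\|J^\ell(y+\xi)-J^\ell(y)\|_F^2\lesssim wS_{\ell-1}+a\sum_{\ell'\le\ell-2}S_{\ell'} .
\end{equation}
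\end{lemma}

\begin{proof}
The output of a hidden unit $k$ at $y+\xi$ is $\phi_k(p_k+J_k\xi+U_k)$. This differs by at most $|U_k|$ from $\phi_k(p_k)+\phi_k'(p_k)J_k\xi+r_k(J_k\xi)$. Hence $\|U^\ell-W_\ell R^{\ell-1}\|_2\le B\|U^{\ell-1}\|_2$, and \eqref{eq:values} follows by induction.

Let $\delta_k\in[-1,1]$ be the change in the left derivative of unit $k$ between $y$ and $y+\xi$. Using primes for values at $y+\xi$, we have $G'J'-GJ=(G'-G)J+G'(J'-J)$ in each layer. Thus
\[
\|J^\ell(y+\xi)-J^\ell(y)\|_F^2\lesssim\sum_{\ell'\le\ell-1}\ \sum_{k\in\cH_{\ell'}}\delta_k^2\gamma_k^2 .
\]
If $|U_k|\ge w\gamma_k$, then $\delta_k^2\gamma_k^2\le U_k^2/w^2$. Otherwise
\[
\delta_k^2\le\nu_k\{\theta:|p_k-\theta|\le|J_k\xi|+w\gamma_k\}\le\int\frac{|J_k\xi|+2w\gamma_k}{|p_k-\theta|+w\gamma_k}\,d\nu_k(\theta).
\]
So $\E\,\delta_k^2\gamma_k^2\le3w\gamma_kc_k+\E U_k^2/w^2$. Summing, and using \eqref{eq:values}, Lemma~\ref{lem:unit}(b) and $w\le a$, gives \eqref{eq:grads}.
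\end{proof}

\subsection{A Code with Many Scales Keeps the Curvature Small}\label{sec:mask}

Refining the resolution from $w$ to $w/B$ can multiply a curvature by $B$. The next lemma shows that, in the presence of noise, the average cost is only logarithmic.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $C'\ge1$, $\lambda>0$ and $m\ge2$. Let $Z=\sum_{j=1}^m\pm b_j$ with independent uniform signs, where $1/C'\le|b_j|\sqrt m/\lambda\le C'$ for all $j$. If $2\le B\le C'\sqrt m$, then for every $x\in\R$,
\[
\E\frac1{|x+Z|+\lambda/B}\le C''\log B\ \ \E\frac1{|x+Z|+\lambda},
\]
where $C''$ depends only on $C'$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $C'$. We use the Littlewood--Offord inequality \citep{erdos}: a sum of $m'$ randomly signed numbers, each of modulus at least $b$, lies in a given interval of length $b$ with probability at most $1/\sqrt{m'}$.

Split $Z=Z_1+Z_2$ into two sums of at least $\lfloor m/2\rfloor$ terms. For $e=1,2$ and $r\ge\lambda/B$, the inequality gives $\sup_x\Pr(|x+Z_e|\le r)=O(r/\lambda)$. Summing over dyadic $r$ between $\lambda/B$ and $\lambda$ gives
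\begin{equation}\label{eq:half}
\sup_x\ \E\frac1{|x+Z_e|+\lambda/B}=O\Bigl(\frac{\log B}{\lambda}\Bigr).
\end{equation}
So the left side of the lemma is $O(\log B/\lambda)$. For $x\ne0$ it is also $O(\log B/|x|)$. Indeed, if $|Z_1|,|Z_2|\le|x|/4$, the integrand is at most $2/|x|$. Each event $|Z_e|>|x|/4$ has probability $O(\lambda/|x|)$, and on it we apply \eqref{eq:half} to the other half.

The left side is therefore $O(\log B/(|x|+\lambda))$. By Jensen's inequality the expectation on the right is at least $1/(|x|+(C'+1)\lambda)$.
\end{proof}

We now define the random code. For $0\le t\le T$, put $a_t=B^{-t}/4$ and $w_t=\sigma a_t$. Let $\zeta_0,\dots,\zeta_{T-1}\in\R^n$ have mutually independent coordinates, where each coordinate of $\zeta_t$ equals
\[
0,\quad a_t/2,\quad a_t\qquad\text{with probabilities}\qquad1-\rho,\quad\rho/2,\quad\rho/2 .
\]
Then $\xi_t=\zeta_t-\E\zeta_t$ is an $(a_t,w_t)$-perturbation. For an offset $o\in\R^n$, let $Y_t(o)=o+\xi_0+\dots+\xi_{t-1}$.

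\begin{proposition}\label{prop:mask}
There are constants $C_1=C_1(L)$ and $C_2=C_2(C_0)$ such that the following holds with $A_{\ell,t}=B^{C_1\ell}(1+C_2\log B)^t$. For every $t\le T$ and every deterministic $o\in\R^n$, there is a set $\cX_t(o)$ of hidden units, depending on $\xi_0,\dots,\xi_{t-1}$, such that for each hidden layer $\ell$,
\begin{align}
\E\bigl[c_k\,\one\{k\notin\cX_t(o)\}\bigr]&\le A_{\ell,t}\,\sigma^{-\ell}\qquad\text{for every }k\in\cH_\ell,\label{eq:R}\\
\E\sum_{k\in\cH_\ell\cap\cX_t(o)}\gamma_kc_k&\le A_{\ell,t}\,n\,\sigma^{-(\ell-1)}.\label{eq:X}
\end{align}
Here $\gamma_k=\gamma_k(Y_t(o))$ and $c_k=c_k(Y_t(o);w_t)$.
\end{proposition}

We call the units in $\cX_t(o)$ \emph{exceptional} and the others \emph{regular}.

\begin{proof}
We use induction on $t$. No constant hidden by $\lesssim$ in this proof depends on $C_1$ or $C_2$. For $t=0$, take $\cX_0(o)=\emptyset$. Then \eqref{eq:trivial} gives $c_k\lesssim1/\sigma$, which suffices if $C_1$ is large.

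Assume the claim at time $t<T$ for all offsets. Fix $o$ and a hidden layer $\ell$, and abbreviate
\[
y=Y_t(o),\quad \xi=\xi_t,\quad y'=y+\xi,\quad a=a_t,\quad w=w_t,\quad \cX=\cX_t(o),\quad A=A_{\ell-1,t}\ge1 .
\]
Unprimed quantities are evaluated at $y$ and resolution $w$. We write $\gamma_k'=\gamma_k(y')$ and $c_k'=c_k(y';w/B)$. The symbol $\E_\xi$ denotes expectation given $\xi_0,\dots,\xi_{t-1}$. We must label the units of $\cH_\ell$ so that $\gamma_k'$ and $c_k'$ satisfy \eqref{eq:R} and \eqref{eq:X} at time $t+1$.

\paragraph{Step 1: an additive approximation.}
For $k\in\cH_\ell$, let $W_{km}$ denote its incoming weights, and define
\[
\psi_{kj}(z)=J_{kj}z+\sum_{m\in\cH_{\ell-1}\setminus\cX}W_{km}\,r_m^\circ(J_{mj}z),\qquad \Psi_k=\sum_{j=1}^n\psi_{kj}(\xi_j).
\]
Here $\xi_j$ is the $j$-th coordinate of $\xi$, and sums over $m$ are empty if $\ell=1$. We measure two ways in which the unit departs from linearity:
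\begin{align*}
z_k&=\frac Bw\,\bigl|p_k(y')-p_k(y)-\Psi_k\bigr|+\|J_k(y')-J_k(y)\|_2,\\
H_k&=\frac a{\sqrt n}\sum_{m\in\cH_{\ell-1}\setminus\cX}|W_{km}|\,c_m .
\end{align*}
We claim that
\begin{equation}\label{eq:zH}
\E\sum_{k\in\cH_\ell}z_k^2\lesssim A\,w\,n\,\sigma^{-(\ell-1)},\qquad\qquad \E H_k\lesssim A\,w\,\sigma^{-\ell}\quad\text{for every }k\in\cH_\ell .
\end{equation}
Both $z_k$ and $H_k$ vanish if $\ell=1$, so let $\ell\ge2$. The second bound follows from \eqref{eq:R}, from $\sum_m|W_{km}|\le B\sqrt{BM}$, and from $a=w/\sigma$.

For the first bound, note that the vector with entries $p_k(y')-p_k(y)-\Psi_k$ equals
\[
(U^\ell-W_\ell R^{\ell-1})+W_\ell\tilde R .
\]
Here $\tilde R_m=r_m(J_m\xi)$ if $m$ is exceptional, and $\tilde R_m=r_m(J_m\xi)-\sum_jr_m^\circ(J_{mj}\xi_j)$ if $m$ is regular. Lemma~\ref{lem:prop} and Lemma~\ref{lem:unit}(b,c) give
\[
\E_\xi\sum_{k\in\cH_\ell}z_k^2\lesssim wS_{\ell-1}+a\sum_{m\in\cH_{\ell-1}\cap\cX}\gamma_mc_m+a\sum_{\ell'\le\ell-2}S_{\ell'} .
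\]
Each layer has at most $BM$ units and $\gamma_m\lesssim1$. So \eqref{eq:R} and \eqref{eq:X} give $\E S_{\ell'}\lesssim An\sigma^{-\ell'}$ for $\ell'\le\ell-1$. The middle sum has expectation at most $An\sigma^{-(\ell-2)}$ by \eqref{eq:X}. Since $a\sigma^{-(\ell-2)}=w\sigma^{-(\ell-1)}$, this proves \eqref{eq:zH}.

\paragraph{Step 2: the additive part contains a sum of random signs.}
Call $k$ \emph{responsive} if $\gamma_k>32H_k/\omega^2$. This event does not depend on $\xi$. Let $\bar\zeta$ be the mean of a coordinate of $\zeta_t$, and put
\[
b_j=\tfrac12\bigl(\psi_{kj}(a-\bar\zeta)-\psi_{kj}(a/2-\bar\zeta)\bigr).
\]
Lemma~\ref{lem:unit}(d) gives $\sum_j|b_j-aJ_{kj}/4|\le a\sqrt n\,H_k$. For a responsive unit we therefore have the following counts.
\begin{itemize}
\item At least $\omega n$ indices have $|J_{kj}|\ge\omega\gamma_k/\sqrt n$, by (S1).
\item At most $\omega n/4$ indices have $|J_{kj}|>2\gamma_k/\sqrt{\omega n}$.
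\item At most $\omega n/4$ indices have $|b_j-aJ_{kj}/4|>\omega a\gamma_k/(8\sqrt n)$.
\end{itemize}
Hence there is a set $\cG_k$ of at least $\omega n/2$ indices, not depending on $\xi$, on which
\[
\frac{\omega a\gamma_k}{8\sqrt n}\le|b_j|\le\frac{a\gamma_k}{\sqrt{\omega n}} .
\]
Call $k$ \emph{smoothed} if it is responsive and the support of $\zeta_t$ contains between $\omega\rho n/4$ and $2\rho n$ elements of $\cG_k$. By Chernoff's bound, a responsive unit fails to be smoothed with conditional probability at most $2e^{-\omega\rho n/16}$.

For a responsive unit and $u\in\{w,w/B\}$, define
\[
\hat c_k(u)=\int\frac{\gamma_k^2}{|p_k+\Psi_k-\theta|+u\gamma_k}\,d\nu_k(\theta).
\]
Condition further on the support of $\zeta_t$ and on its values outside $\cG_k$. Then $\Psi_k$ is a constant plus $\sum\pm b_j$, where the sum runs over the elements of $\cG_k$ in the support and the signs are independent and uniform. If $k$ is smoothed, Lemma~\ref{lem:smooth} applies with $\lambda=w\gamma_k$ and with $C'$ depending only on $\omega$. Integrating over $\theta$ and removing the extra conditioning gives
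\begin{equation}\label{eq:hat}
\E_\xi\bigl[\hat c_k(w/B)\,\one\{k\text{ smoothed}\}\bigr]\le C''\log B\ \E_\xi\,\hat c_k(w).
\end{equation}

\paragraph{Step 3: the new labels.}
Each unit $k\in\cH_\ell$ falls into exactly one of three cases.

\emph{Case 1: $\gamma_k\le2z_k$.} We label the unit exceptional. Here $\gamma_k'\le3z_k$, so $\gamma_k'c_k'\le9Bz_k^2/w$ by \eqref{eq:trivial}. By \eqref{eq:zH}, these units contribute $\lesssim An\sigma^{-(\ell-1)}$ to \eqref{eq:X}.

\emph{Case 2: $\gamma_k>2z_k$ and $k$ is not smoothed.} We label the unit regular. Here $\gamma_k'\le\frac32\gamma_k$, so $c_k'\le\frac32B\gamma_k/w$. If $k$ is not responsive, this is $\lesssim H_k/w$, and \eqref{eq:zH} applies. The event that $k$ is responsive but not smoothed contributes at most $1$ in expectation, because $B\gamma_k/w$ is polynomially bounded in $M$ and $\rho n$ is at least a positive power of $M$. So this case contributes $\lesssim A\sigma^{-\ell}$ to \eqref{eq:R}.

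\emph{Case 3: $\gamma_k>2z_k$ and $k$ is smoothed.} Whenever $\gamma_k>2z_k$, we have
\[
\tfrac12\gamma_k\le\gamma_k'\le\tfrac32\gamma_k,\qquad |p_k(y')-p_k-\Psi_k|\le\frac{w\gamma_k}{2B}.
\]
It follows that $c_k(y';u)$ and $\hat c_k(u)$ are then within a factor $8$ of each other, for both $u=w$ and $u=w/B$. When $\gamma_k\le2z_k$, we use instead $\hat c_k(w)\le\gamma_k/w\le4z_k^2/(w\gamma_k)$. Combining these facts with \eqref{eq:hat} gives
\begin{equation}\label{eq:case3a}
\E_\xi\bigl[c_k'\one\{\text{Case 3}\}\bigr]\le64\,C''\log B\ \E_\xi\Bigl[c_k(y';w)\one\{\gamma_k>2z_k\}+\frac{z_k^2}{w\gamma_k}\Bigr].
\end{equation}

The right side involves the new point at the \emph{old} resolution. This is why we allow arbitrary offsets. We have $y'=Y_t(o+\xi)$, and $\xi$ takes finitely many values and is independent of $\xi_0,\dots,\xi_{t-1}$. So the induction hypothesis applies conditionally on $\xi$, with the exceptional set $\tilde\cX=\cX_t(o+\xi)$. Put
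\[
P_k=\E_\xi\bigl[c_k(y';w)\one\{k\notin\tilde\cX\}\bigr],\qquad
Q_k=\E_\xi\bigl[\gamma_k'c_k(y';w)\one\{k\in\tilde\cX\}+z_k^2/w\bigr].
\]
By that hypothesis and \eqref{eq:zH}, there is $C=C(L)$ with
\begin{equation}\label{eq:PQ}
\E P_k\le A_{\ell,t}\,\sigma^{-\ell},\qquad \E\sum_{k\in\cH_\ell}Q_k\le(A_{\ell,t}+B^CA)\,n\,\sigma^{-(\ell-1)} .
\end{equation}
Since $2\gamma_k'/\gamma_k\ge1$ when $\gamma_k>2z_k$, inequality \eqref{eq:case3a} gives
\[
\E_\xi\bigl[c_k'\one\{\text{Case 3}\}\bigr]\le128\,C''\log B\ (P_k+Q_k/\gamma_k).
\]
In Case 3 we label the unit regular if $P_k\ge Q_k/\gamma_k$, and exceptional otherwise. This choice does not depend on $\xi$. If the unit is regular, then $\E_\xi[c_k'\one\{\text{Case 3}\}]\le256\,C''(\log B)P_k$. If it is exceptional, then $\E_\xi[\gamma_k'c_k'\one\{\text{Case 3}\}]\le384\,C''(\log B)Q_k$.

\paragraph{Step 4: closing the induction.}
Add the three cases and use \eqref{eq:PQ}. With $C_2=384\,C''$ and some $C=C(L)$, the bounds \eqref{eq:R} and \eqref{eq:X} hold at time $t+1$ with the factor
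\[
C_2(\log B)\,A_{\ell,t}+B^{C}A_{\ell-1,t}.
\]
If $C_1\ge C$, this is at most $(1+C_2\log B)A_{\ell,t}=A_{\ell,t+1}$.
\end{proof}

Since $T$ does not depend on $M$, we have $(1+C_2\log B)^T\le B$ for large $M$. Hence
\begin{equation}\label{eq:A}
A_{\ell,T}\lesssim1\qquad\text{for every hidden layer }\ell .
\end{equation}

\subsection{Constructing the Collision}\label{sec:collision}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $v$ from (S2), and write $v=v^+-v^-$ for its positive and negative parts. Set
\[
a=\frac{C_0^2\,\varepsilon}{\rho\sqrt M},\qquad w=\sigma a,\qquad q=a\,\sigma^{-(L-1)} .
\]
Note that $\sqrt K(K/M)^{L/2}=\sqrt M(K/M)^{(L+1)/2}$ and $K/M=16(T+2)\sigma^2$. Therefore
\begin{equation}\label{eq:scales}
\sigma w\sqrt n=\sqrt2\,C_0^2\,\varepsilon,\qquad q\lesssim M^{-\eta},\qquad M^{-L-2}\le a\le q\le\tfrac12 .
\end{equation}
In particular $w\ge w_T$.

\paragraph{The base point.}
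Let $u=\zeta_0+\dots+\zeta_{T-1}$ and $y=u+\varepsilon v^+$. Then $y=Y_T(o)$ for the deterministic offset $o=\E u+\varepsilon v^+$. Let $\cX=\cX_T(o)$. From now on all quantities are evaluated at $y$ and resolution $w$. Curvature is non-increasing in the resolution, so \eqref{eq:R} and \eqref{eq:X} remain valid, with the factors \eqref{eq:A}.

We discard the few features that have a large nonlinear effect on an early regular unit. Let
\[
\cD=\bigl\{j\le n:\ j=i,\ \text{ or }\ \bar r_k(aJ_{kj})>w\text{ for some regular }k\in\cH_1\cup\dots\cup\cH_{L-2}\bigr\}.
\]
By Lemma~\ref{lem:unit}(d), unit $k$ is responsible for at most $a^2c_k/w$ elements of $\cD$. So \eqref{eq:R} gives
\begin{equation}\label{eq:discard}
\E|\cD|\lesssim1+n\,\frac{a^2}{w}\,\sigma^{-(L-2)}=1+nq .
\end{equation}

\paragraph{The two codes.}
Given $\zeta_0,\dots,\zeta_{T-1}$, draw vectors $\chi^+,\chi^-\in\{0,a\}^n$ with independent coordinates. They vanish on $\cD$, and for $j\notin\cD$,
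\[
\Pr(\chi_j^\pm=a)=\varepsilon v_j^\pm/a\le\rho .
\]
Padding vectors in $\R^n$ with zeros, define
\[
s=u+\chi^-+\varepsilon e_i,\qquad s'=u+\chi^+ .
\]
Let $\xi^\pm$ be $\chi^\pm$ minus its conditional mean. Conditionally on $\zeta_0,\dots,\zeta_{T-1}$, each $\xi^\pm$ is an $(a,w)$-perturbation that vanishes on $\cD$. Write $v^\pm_\cD$ for the restriction of $v^\pm$ to $\cD$. Since $d_i=D_0(v^+-v^-)$,
\[
Ds=D_0(y+\xi^--\varepsilon v_\cD^-),\qquad Ds'=D_0(y+\xi^+-\varepsilon v_\cD^+).
\]
Let $F=p_i^L$ be the pre-activation of output $i$, as a function on $\R^n$. We will show that, for either sign,
\begin{equation}\label{eq:goal}
\E\bigl|F(y+\xi^\pm-\varepsilon v_\cD^\pm)-F(y)\bigr|\lesssim\varepsilon\bigl(\sqrt q+K^{-1/2}\bigr).
\end{equation}
Write $\xi=\xi^\pm$. The function $F$ has Lipschitz constant $\lesssim1$. By \eqref{eq:discard}, removing $\varepsilon v_\cD^\pm$ therefore costs $\lesssim\varepsilon\,\E\sqrt{|\cD|/n}\lesssim\varepsilon\sqrt{q+1/n}$, which is within \eqref{eq:goal}. Next, \eqref{eq:values} gives
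\begin{equation}\label{eq:three}
|F(y+\xi)-F(y)|\lesssim|J_i^L\xi|+\sum_{k\in\cH_{L-1}}|W_{ik}|\,|r_k(J_k\xi)|+\sum_{\ell\le L-2}\|R^\ell\|_2 ,
\end{equation}
where $W_{ik}$ are the entries of $W_L$, and terms involving absent hidden layers are omitted. We bound the three terms in turn, using \eqref{eq:scales}.

\paragraph{The linear term.}
We have $\E|J_i^L\xi|\lesssim w=\sigma w\sqrt n/\sqrt{\rho n}\lesssim\varepsilon K^{-1/2}$.

\paragraph{The last hidden layer.}
By Lemma~\ref{lem:unit}(a), the second term has expectation at most $2w^2\,\E\sum_k|W_{ik}|c_k$. By \eqref{eq:R}, the regular units contribute
\[
\lesssim w^2\sqrt n\,\sigma^{-(L-1)}=\sigma w\sqrt n\;q\lesssim\varepsilon q .
\]
For the exceptional units we use Cauchy--Schwarz, then $c_k^2\le\gamma_kc_k/w$, then \eqref{eq:X}. They contribute
\[
\lesssim w^2\Bigl(\frac1w\,\E\sum_{k\in\cH_{L-1}\cap\cX}\gamma_kc_k\Bigr)^{1/2}
\lesssim w^2\Bigl(\frac{n\,\sigma^{-(L-2)}}{w}\Bigr)^{1/2}=\sigma w\sqrt n\,\sqrt q\lesssim\varepsilon\sqrt q .
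\]

\paragraph{The earlier layers.}
Let $1\le\ell\le L-2$. By Lemma~\ref{lem:unit}(b) and \eqref{eq:X}, the contribution of the exceptional units to $\E\|R^\ell\|_2^2$ is
\[
\lesssim w^2a\,n\,\sigma^{-(L-3)}=\sigma^2w^2n\;q\lesssim\varepsilon^2q .
\]
For a regular unit $k$, consider the conditionally independent variables $r_k^\circ(J_{kj}\xi_j)$. They vanish for $j\in\cD$, and by the definition of $\cD$ they have modulus at most $w$ for $j\notin\cD$. By Lemma~\ref{lem:unit}(d), their conditional absolute means sum to at most $w^2c_k$. Hence
\[
\E_\xi\Bigl(\sum_jr_k^\circ(J_{kj}\xi_j)\Bigr)^2\le(w^2c_k)^2+w\cdot w^2c_k\le w^3(\gamma_k+1)c_k .
\]
Together with Lemma~\ref{lem:unit}(c), this gives $\E_\xi\,r_k(J_k\xi)^2\lesssim w^3c_k$. By \eqref{eq:R}, the contribution of the regular units is
\[
\lesssim w^3n\,\sigma^{-(L-2)}=\sigma^2w^2n\;q\lesssim\varepsilon^2q .
\]
So $\E\|R^\ell\|_2\lesssim\varepsilon\sqrt q$. This bounds all the terms of \eqref{eq:three} and proves \eqref{eq:goal}.

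\paragraph{Conclusion.}
The output activation is $B$-Lipschitz. So there is $C=C(L)$ with
\[
\E|f_i(Ds)-f_i(Ds')|\le B^{C}\bigl(M^{-\eta/2}+M^{-\alpha/2}\bigr)\varepsilon .
\]
Choose $\beta=\min(\alpha,\eta)/(4(C+1))$. For large $M$ the right side is at most $\varepsilon/(4B)$. By Markov's inequality we obtain three bounds.
\begin{itemize}
\item We have $|f_i(Ds)-f_i(Ds')|>\varepsilon/B$ with probability at most $1/4$.
\item The vectors $\zeta_0,\dots,\zeta_{T-1},\chi^+,\chi^-$ have in total at least $K$ non-zero entries with probability at most $(T+2)\rho n/K=1/8$.
\item We have $u_i\ne0$ with probability at most $T\rho\le1/8$.
\end{itemize}
Fix an outcome in which none of these events occurs. Then $s$ and $s'$ have at most $K$ non-zero entries, $s_i=\varepsilon$ and $s_i'=0$. Their other entries are non-negative and at most $\sum_ta_t+a\le1$. Thus $s,s'\in\Sigma_K$, and $|f_i(Ds)-f_i(Ds')|\le M^{-\beta}\varepsilon$.
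\end{proof}

\section{The Matching Encoder and Proof of the Depth Law}\label{app:upper}

\paragraph{Gaussian dictionaries.}
Let $D$ be Gaussian with $2M\le N\le M^{1+o(1)}$. We use the following standard facts, each of which holds with probability tending to one.
\begin{enumerate}
\item All columns have norm at most $2$, the spectral norm of $D$ is at most $3\sqrt{N/M}$, and the $M$ singular values of $D_0$ lie in $[1/3,3]$ \citep{davidson}.
\item Every vector $v$ in a uniformly random $M$-dimensional subspace of $\R^{2M}$ satisfies $\|v\|_1\ge c\sqrt M\|v\|_2$, for an absolute constant $c>0$ \citep{kashin,szarek}.
\item For $K=\lceil M^\alpha\rceil$ with $\alpha\in(0,1)$, every principal submatrix of $D^\top D-I$ of order at most $4K$ has spectral norm at most $\delta=C\sqrt{K\log(eN/K)/M}$, for an absolute constant $C$ \citep{candes,baraniuk}.
\end{enumerate}
The row space of $D_0$ is uniformly distributed. The first two facts therefore show that $D$ is $C_0$-spread for an absolute constant $C_0$.

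\paragraph{Unrolled thresholding.}
The following is the usual restricted isometry analysis of iterative thresholding \citep[cf.][]{blumensath,chen}. Put $E_t=\sqrt K(3\delta)^t$ and $\theta_t=\delta E_t/\sqrt K$. With $\mathrm{soft}_\theta(z)=\mathrm{sign}(z)(|z|-\theta)_+$, define
\[
\hat s^0=0,\qquad \hat s^{t+1}=\mathrm{soft}_{\theta_t}\bigl(\hat s^t+D^\top(x-D\hat s^t)\bigr).
\]
Each hidden layer has $N$ thresholding units, and $M$ identity units that carry $x$. Each weight matrix has norm at most $2+\|D\|+\|D\|^2\le14N/M$. Thus $x\mapsto\hat s^L$ is an encoder of depth $L$ and budget $14N/M$, and it can be evaluated in $O(LMN)$ operations.

Let $s\in[-1,1]^N$ have at most $K$ non-zero entries, and let $x=Ds$. We show by induction that $\hat s^t-s$ has at most $2K$ non-zero entries and Euclidean norm at most $E_t$. This holds for $t=0$.

At step $t$ the argument of the threshold is $s+e$, where $e=(I-D^\top D)(\hat s^t-s)$. By the third fact, the restriction of $e$ to any $2K$ coordinates has norm at most $\delta E_t$. In particular, fewer than $K$ coordinates have $|e_j|>\theta_t$. So $\hat s^{t+1}-s$ is supported on at most $2K$ coordinates, and on each of them its modulus is at most $|e_j|+\theta_t$. Its norm is at most $\delta E_t+\sqrt{2K}\,\theta_t\le E_{t+1}$. We conclude that
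\begin{equation}\label{eq:upper}
\|\hat s^L-s\|_\infty\le\|\hat s^L-s\|_2\le\sqrt K\Bigl(9C^2\,\frac{K\log(eN/K)}{M}\Bigr)^{L/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from \eqref{eq:upper} and from the constant encoder $1/2$. For the lower bound we may assume $\eta<1$. Apply Theorem~\ref{thm:lower} with $\eta/2$, noting that $B\le M^\beta$ for large $M$. On one of the two codes $s,s'$ the encoder errs by at least $(1-M^{-\beta})\varepsilon/2$, which gives the claim.

Finally, $\sqrt K(K/M)^{L/2}$ is of order $M^{((L+1)\alpha-L)/2}$. If $\alpha<L/(L+1)$, the bound \eqref{eq:upper} tends to zero. If $\alpha>L/(L+1)$, a small $\eta$ gives $\varepsilon=1$ in Theorem~\ref{thm:lower}, so the gap lies between $(1-M^{-\beta})/2$ and $1/2$.
\end{proof}

\noindent\textbf{Notes:} The upper bound holds for signed codes and Euclidean error. The lower bound holds for non-negative codes and a single coordinate. For $\alpha<L/(L+1)$, the exponent of the gap is therefore the same for signed and non-negative codes, and for every $\ell_p$ error with $2\le p\le\infty$.

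\section{Relating the Depth Law to Prior Results}\label{app:prior}

At depth one, the exponent $K^2$ is due to \citet{garg}. Their lower bound holds for every dictionary and needs no norm constraint, and we do not improve on it. The new content of Theorem~\ref{thm:lower} is at depths $L\ge2$. The rank argument of \citet{oneill} does not apply there, because the outputs of a hidden layer can span more than $M$ dimensions. The impossibility result of \citet{bamberger} uses scale invariance on an unbounded domain, and stops at one hidden layer.

The lower bound of \citet{liu} concerns unrolled thresholding, and that of \citet{celentano} concerns methods which access the dictionary through matrix--vector products. Our encoders may depend on the dictionary arbitrarily.

Depth separations for neural networks are usually proved for functions built for the purpose \citep{eldan,telgarsky,safran}. Those results exclude much wider networks than ours does. Our result concerns a standard inference task, separates every pair of adjacent depths at constant error, and locates each threshold. \citet{vardi} show that depth separations for all polynomial-size networks with polynomially bounded weights meet barriers from circuit complexity. This suggests that extending Theorem~\ref{thm:lower} to every polynomial budget would be difficult.

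Several ingredients of the proof are classical. Simplifying successive layers by randomising part of the input is the idea behind random restrictions \citep{hastad}. \citet{kane} use the Littlewood--Offord inequality in this way for threshold gates. Sampling a sparse vector with a prescribed mean is Maurey's empirical method \citep{pisier}. The sharp exponent comes from combining these with the additive approximation in Lemma~\ref{lem:unit}(c) and the two-class curvature induction of Proposition~\ref{prop:mask}.

\end{document}
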